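# The complexity of tight uncertainty bounds for nonlinear system identification in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novara, Nicolì and Calafiore derived closed-form uncertainty bounds for an unknown function and its partial derivatives, assuming that the modeling error and each of its partial derivatives are Lipschitz in the maximum norm. Their bounds treat the derivatives separately. They remarked, without proof, that the tight joint bounds would be hard to evaluate. We determine how much can be gained and at what cost. For exact data, a closed-form refinement of their derivative bounds is within a factor 9 of the tight ones, in every dimension. When the dimension is part of the input, evaluating the tight bounds to a prescribed accuracy is EXPTIME-complete, so no polynomial-time algorithm exists. This conclusion needs no complexity conjecture. If all numbers, including the accuracy, are written in unary, the problem is PSPACE-complete, even when all the derivatives have the same Lipschitz constant. Both hardness results hold for exact samples that are all zero. They apply already to deciding whether a closed-form derivative bound is attained at a given point.

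## 1 Introduction

Let a discrete-time system be described by the regression
$$
y_{t+1}=f_o(x_t)+\xi_{t+1},
$$
where $x_t\in\mathbb R^n$ collects past inputs and outputs, $\xi_t$ is a bounded disturbance and $f_o$ is unknown. Novara, Nicolì and Calafiore [1] identify a model $\hat f$ from samples of $f_o$ and of its partial derivatives. They then enclose $f_o$ and its derivatives between guaranteed bounds. This paper asks how far those bounds can be improved. Two considerations motivate the question.

*Conservatism.* The bound of [1] on the $i$-th derivative uses the samples of that derivative alone. It does not use the fact that all the derivatives come from one function. In robust control or fault detection, any resulting excess width costs performance.

*Computability.* The best possible bounds are the extreme values over all functions consistent with the data and the assumptions. After their Theorem 5, the authors of [1] set these bounds aside as computationally hard. That remark needs a proof, because the Euclidean version of the problem is a small convex program (Remark 1 below).

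*Related literature.* Tight bounds for a single Lipschitz function have a closed form [2], which goes back to McShane [3]. For a gradient that is Lipschitz in the Euclidean norm, Wells [4] and Le Gruyer [5] characterized consistent data by pairwise inequalities, and [6] gives algorithms. Fefferman [7] computes interpolants of nearly minimal $C^m$ norm in fixed dimension. In Set Membership estimation, [8] obtains bounds from Taylor inequalities between neighboring samples. For coordinate-wise smooth convex functions, [9] shows that natural pairwise conditions are necessary but not sufficient. We know of no earlier complexity lower bound for the function class of [1].

Our proofs borrow several tools. The reduction starts from games against nature [10], obtained from the interactive proofs of [11, 12, 13]. Succinctly described games and linear programs are a known source of EXPTIME-hardness [14]. Our task is to encode such a program in a plain list of sample points. The upper bounds use discretization, as in [7], and multiplicative weights [15], which [16] also used to prove membership in PSPACE. The approximation result uses the smoothing of [17].

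*Main contributions.*

1. For exact data, we give closed-form derivative bounds within a factor 9 of the tight ones. They equal the bounds of [1] when the derivatives share one Lipschitz constant. Otherwise they can be smaller by an arbitrarily large factor.
2. With the dimension part of the input, evaluating the tight bounds is EXPTIME-complete for binary numbers and PSPACE-complete for unary numbers. This holds for the function and for its derivatives.
3. The same hardness applies to deciding whether a derivative bound of [1] can be improved at all at a given point.

*Paper organization.* Section 2 fixes the notation and Section 3 states the problem. Section 4 treats closed-form bounds and Section 5 treats the tight ones. Examples and conclusions follow in Sections 6 and 7. The proofs are collected in the Appendix.

## 2 Notation and preliminaries

The symbol $\|\cdot\|$ denotes the maximum norm, and $\operatorname{Lip}$ denotes the Lipschitz constant for that norm. On a convex domain, $\operatorname{Lip}f=\operatorname{ess\,sup}\|\nabla f\|_1$. As in [1], $f^{(0)}=f$ and $f^{(i)}=\partial f/\partial x_i$ for $i\ge1$. We write $a_+=\max(a,0)$.

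We use McShane's theorem [3]: a real Lipschitz function on a subset of $\mathbb R^n$ extends to $\mathbb R^n$ with the same Lipschitz constant. By truncation, the extension can keep the same upper and lower bounds.

PSPACE and EXPTIME are the classes of problems solvable in polynomial space and in time $2^{\mathrm{poly}}$, respectively. Hardness refers to polynomial-time many-one reductions. A rational number is given by its numerator and denominator, either in *binary* or in *unary*. Unary encoding means that these integers are bounded by the input length.

## 3 Problem formulation

Let $X=[-\rho,\rho]^n$. At points $\tilde x_1,\dots,\tilde x_L\in X$, with $L\ge1$, we have samples $\tilde z_k^i$ of $f_o^{(i)}$ for $i=0,\dots,n$. Their errors are at most $\mu^i$ in modulus. The residuals of the model are $\Delta\tilde z_k^i=\tilde z_k^i-\hat f^{(i)}(\tilde x_k)$. As in Theorem 5 of [1], the model is assumed consistent with the data:
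$$
|\Delta\tilde z_k^i|\le\mu^i\quad\text{for all }i,k. \tag{1}
$$
We call the data *exact* if every $\mu^i$ is zero. All residuals then vanish.

**Definition 1.** Given $\gamma^0,\dots,\gamma^n>0$, a function $\Delta\in C^1(X)$ is *feasible* if
$$
\operatorname{Lip}\Delta^{(i)}\le\gamma^i,\qquad |\Delta^{(i)}(\tilde x_k)-\Delta\tilde z_k^i|\le\mu^i\qquad\text{for all }i,k. \tag{2}
$$
The *tight bound* is $U^i(x)=\max\{\Delta^{(i)}(x):\Delta\text{ feasible}\}$.

The zero function is feasible by (1), and the maximum exists by the Arzelà–Ascoli theorem. The functions $\hat f+\Delta$ form the Feasible Function Set $\mathrm{FFS}_{\mathcal L}$ of [1]. Requiring classical second derivatives would not change the suprema, as the proof of Theorem 2 shows.

Thus $\hat f^{(i)}+U^i$ is the best guaranteed upper bound on $f_o^{(i)}$. Lower bounds are obtained by changing the signs of the residuals. The upper bound of [1] is $\hat f^{(i)}+B^i$, where
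$$
B^i(x)=\min\Big\{\bar\gamma,\ \min_k\big(\Delta\tilde z_k^i+\mu^i+\gamma^i\|x-\tilde x_k\|\big)\Big\}. \tag{3}
$$
Here $\bar\gamma=\infty$ for $i=0$, and $\bar\gamma=\gamma^0$ otherwise.

**Problem 1.** The input consists of rational $\rho$, sample points, residuals, noise bounds and Lipschitz constants satisfying (1). It also contains an index $i$, a rational point $x\in X$, a rational threshold $\tau$ and a rational accuracy $\varepsilon>0$. Distinguish
$$
U^i(x)\ge\tau\qquad\text{from}\qquad U^i(x)\le\tau-\varepsilon.
$$

Either answer is allowed in the intermediate case. By bisection, Problem 1 is equivalent to computing $U^i(x)$ to a prescribed absolute accuracy.

## 4 Closed-form uncertainty bounds

The Hessian is symmetric, so a mixed second derivative is limited by two Lipschitz constants. To use this, define for $i\ge1$ the norm
$$
|v|_i=\max_{h\in\mathcal H_i}h^\top v,\qquad
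\mathcal H_i=\{h\in\mathbb R^n:\ \|h\|_1\le\gamma^i,\ |h_j|\le\gamma^j\text{ for all }j\}.
$$
It is evaluated by sorting the $|v_j|$ and spending the budget $\gamma^i$ greedily. Let $B_*^i$ be given by (3), with $|x-\tilde x_k|_i$ in place of $\gamma^i\|x-\tilde x_k\|$.

**Theorem 1.** *For $i\ge1$ and $x\in X$, we have $U^i(x)\le B_*^i(x)\le B^i(x)$. If the data are exact, then also*
$$
U^i(x)\ge \tfrac19 B_*^i(x).
$$

**Proof.** See the Appendix. □

If $\gamma^1=\dots=\gamma^n$, then $B_*^i=B^i$. In that case no method can shrink the derivative bounds of [1] for exact data by more than a factor 9. Section 6 shows that 9 cannot be replaced by a constant below $1+\sqrt2$.

## 5 Complexity analysis

We now determine the cost of removing the remaining gap. Let $Q\ge2$ bound $n$, $L$ and the moduli of all numerators and denominators in the input.

**Theorem 2.** *Problem 1 can be solved in time $Q^{O(n)}$. With binary encoding it belongs to EXPTIME. With unary encoding it belongs to PSPACE.*

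**Proof.** See the Appendix. □

The main result shows that both classes are the right ones.

**Theorem 3.** *Restrict Problem 1 to exact data, with $n$ part of the input.*

*(i) With binary encoding, it is EXPTIME-hard.*

*(ii) With unary encoding, it is PSPACE-hard, even if $\gamma^1=\dots=\gamma^n=1$.*

*Both statements hold for $i=0$. Both also hold for $i=n$ and $\tau=B^n(x)$.*

**Proof.** See the Appendix. □

In these instances one may take $\hat f=0$ and all samples equal to zero. All the difficulty comes from the sample locations and the Lipschitz constants.

The reduction rests on a property of the maximum norm. Two points at which a derivative saturates its Lipschitz bound can determine that derivative on a whole cube between them. Such a cube contains exponentially many lattice points. We combine these cubes to impose exponentially many linear inequalities. The inequalities are coupled because the increments of a function around a square sum to zero.

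**Corollary 1.** *There is $c>0$ such that every deterministic algorithm for Problem 1 with binary encoding takes at least $2^{\ell^c}$ steps on infinitely many inputs, where $\ell$ is the input length. The same holds for deciding whether $U^n(x)=B^n(x)$. With unary encoding, Problem 1 has a polynomial-time algorithm if and only if P = PSPACE.*

**Proof.** See the Appendix. □

**Remark 1.** Suppose instead that the only regularity assumption is $\|\nabla\Delta(x)-\nabla\Delta(x')\|_2\le\gamma\|x-x'\|_2$ on $\mathbb R^n$. Prescribed values and gradients then extend if and only if each ordered pair of points satisfies one convex quadratic inequality [4, 5]. The tight bounds are therefore values of convex programs with $(L+1)(n+1)$ variables. The hardness comes from the form of the assumption in [1].

## 6 Examples

Both examples use exact data.

### 6.1 Example: a univariate function

Take $X=[-1,1]$, samples at $\pm1$ and $\gamma^0=\gamma^1=1$. Then $B^1(0)=B_*^1(0)=1$.

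If $\Delta$ is feasible and $\Delta'(0)=a\in[0,1]$, then $\Delta'(x)\ge\max(a-|x|,|x|-1)$. Integrating over $X$ gives $0\ge a^2-(1-a)^2/2$, so $a\le\sqrt2-1$. For $a=\sqrt2-1$, this lower envelope is itself the derivative of a feasible function. Hence $B^1(0)/U^1(0)=1+\sqrt2$.

### 6.2 Example: unequal Lipschitz constants

Take $X=[-1,1]^2$, one sample at the origin, $\gamma^0=\gamma^1=1$ and $\gamma^2=\kappa<1$. At $x=(0,1)$ we have $B^1(x)=1$ and $B_*^1(x)=\kappa$. The gain $1/\kappa$ is unbounded.

## 7 Conclusions

For exact data, the tight derivative bounds are available in closed form up to a universal factor. In variable dimension, evaluating them to a prescribed accuracy is PSPACE-complete or EXPTIME-complete, according to the encoding. Our hard instances have small relative gaps, and the EXPTIME-hard ones use Lipschitz constants of exponentially different sizes. We leave open the best constant in Theorem 1 and the best approximation factor achievable in polynomial time.

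## Appendix: Theorem proofs

### Proof of Theorem 1

Let $\Delta$ be feasible. The Hessian of a mollification of $\Delta$ is symmetric, and its $j$-th row has $\ell_1$ norm at most $\gamma^j$. Its $i$-th row therefore lies in $\mathcal H_i$. Integrating along segments and passing to the limit gives
$$
|\Delta^{(i)}(x)-\Delta^{(i)}(x')|\le|x-x'|_i\le\gamma^i\|x-x'\|.
$$
Since also $|\Delta^{(i)}|\le\gamma^0$, the first claim follows.

For the second claim we may assume $B_*^i(x)>0$, and we construct a function on all of $\mathbb R^n$. After a translation, a multiplication by a constant and a dilation $f\mapsto b^2f(\cdot/b)$, we may assume $x=0$, $\gamma^i=1$ and $B_*^i(0)=1$. Then $\gamma^0\ge1$ and $|\tilde x_k|_i\ge1$ for all $k$. Set
$$
m(v)=\max_{h\in\mathcal H_i}\Big(h^\top v-\frac15\sum_j\frac{h_j^2}{\gamma^j}\Big).
$$
On $\mathcal H_i$ we have $\sum_jh_j^2/\gamma^j\le\|h\|_1\le1$. Hence $m(v)\ge(|v|_i-\frac15)_+$, and $m(0)=0$.

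The maximizer $h(v)$ is unique, so $m$ is $C^1$ with gradient $h(v)$. The optimality conditions give
$$
h_j(v)=\operatorname{sign}(v_j)\,\gamma^j\min\{1,\tfrac52(|v_j|-\lambda(v))_+\},
$$
where $\lambda(v)$ is the least nonnegative number for which this vector has $\ell_1$ norm at most 1. The number $\lambda(v)+\|v-v'\|$ has that property for $v'$. Thus $\operatorname{Lip}\lambda\le1$ and $\operatorname{Lip}h_j\le5\gamma^j$.

Put $u=(\frac45-m)_+$ and $f(v)=v_iu^2$. Then
$$
f^{(j)}=\mathbf 1_{j=i}\,u^2-2v_iuh_j .
$$
Where $u>0$, we have $|v_i|\le|v|_i\le1-u$. So $u$ vanishes at every sample, and so do $f$ and $\nabla f$. Moreover $\|\nabla f\|_1\le u^2+2u(1-u)\le1$, and almost everywhere
$$
\|\nabla f^{(j)}\|_1\le\gamma^j\big(4u+(1-u)(2+10u)\big)\le\tfrac{28}5\gamma^j .
$$
Thus $\frac5{28}f$ is feasible. Its $i$-th derivative at 0 is $\frac5{28}\cdot\frac{16}{25}=\frac4{35}>\frac19$. □

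### Proof of Theorem 2

*Repairing small violations.* Suppose that $f$ satisfies (2) with additive tolerance $\varepsilon_0\le1$. Distinct sample points are at least $Q^{-2}$ apart. At each one, add an affine function times a smooth product cutoff, so that the sample constraints hold exactly. The corrections to the values and derivatives are at most $\varepsilon_0$. This also holds for repeated points, whose intervals all contain 0 by (1).

The Lipschitz bounds now hold up to a factor $1+Q^{O(1)}\varepsilon_0$. Divide by that factor, which preserves the sample constraints by (1). The result is feasible and lies within $Q^{O(1)}\varepsilon_0$ of $f$ in $C^1(X)$.

*Discretization.* All feasible functions are bounded by some $P=Q^{O(1)}$. Partition $2X$ into cubes of side $h$, with $\rho/h$ an integer. Let $p$ be a step function on these cells with values in $[-P,P]$. Let $f_p$ be its convolution with the density of a sum of four independent uniform vectors on $[-\sigma/4,\sigma/4]^n$.

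For any bounded function $p$, the partial derivatives of order $k\le3$ of this convolution are bounded by $(4/\sigma)^k\sup|p|$. Take $\sigma=\varepsilon_0Q^{-C}$ and $h$ of order $\varepsilon_0\sigma^3Q^{-C}$, where $C$ is a large absolute constant.

Impose the following linear inequalities on $p$, each with tolerance $\varepsilon_0$:

- the sample constraints for $f_p$;
- $f_p^{(i)}(x)\ge\tau$;
- $s^\top\nabla f_p^{(j)}(v)\le\gamma^j$ for all $j=0,\dots,n$, all $s\in\{\pm1\}^n$ and all cell centers $v\in X$.

If $U^i(x)\ge\tau$, this system is solvable. To see this, let $\Delta$ attain $U^i(x)$. The function $\Delta((1-2\sigma/\rho)\,\cdot)$ obeys the Lipschitz bounds on the $2\sigma$-neighborhood of $X$. Its convolution obeys them on $X$ and is within $Q^{O(1)}\sigma$ of $\Delta$ in $C^1(X)$. Replacing the function by its values at the cell centers changes the convolution and its first two derivatives by at most $\gamma^0h(4/\sigma)^2$.

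Conversely, suppose that $p$ solves the system with a further tolerance $\varepsilon_0$. By the derivative bounds, $f_p$ satisfies (2) with tolerance $3\varepsilon_0$. The repair step gives $U^i(x)\ge\tau-Q^{O(1)}\varepsilon_0$. A suitable $\varepsilon_0=Q^{-O(1)}$ makes this exceed $\tau-\varepsilon$.

The system has size $Q^{O(n)}$. Each coefficient is computable in polynomial time, and the coefficients have a common denominator of polynomial bit length. Linear programming gives the time bound and membership in EXPTIME.

*Polynomial space.* Assume unary encoding. Write the system as $\ell_c(p)\le0$ for $c=1,\dots,M$, scaled so that $|\ell_c|\le1$ on the box of admissible $p$. The further tolerance becomes $2\eta$, where $\eta\le1/2$ is inverse polynomial.

For $t=1,\dots,T$, with $T=\lceil\eta^{-2}\log_2M\rceil$, define
$$
w_c^t=\prod_{s<t}(1+\eta\ell_c(p^s)).
$$
Let $p^t$ be a vertex of the box minimizing $\sum_cw_c^t\ell_c$, with a fixed rule for ties.

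If one of these minima is positive, the system is unsolvable. Otherwise the total weight never increases, so $w_c^{T+1}\le M$. Since $\ln(1+\eta a)\ge\eta a-\eta^2$ for $|a|\le1$, the mean of the $p^t$ then satisfies $\ell_c\le2\eta$ for all $c$. The signs of the minima therefore solve Problem 1.

Each coordinate of $p^t$ is determined by the sign of a sum involving the earlier iterates. Recompute these coordinates whenever they are needed. The recursion has polynomial depth, and each level stores polynomially many bits. □

### Proof of Theorem 3

Fix a language in PSPACE or in EXPTIME. Call an input *positive* if it belongs to the language, and *negative* otherwise. We make four polynomial-time transformations and then assemble the samples.

#### Step 1: games

A *game of horizon $T$* has states encoded in $\{\pm1\}^m$ and an initial state. Each state is either terminal, with payoff 0 or 1, or has two successors and is of type *max* or *average*. A circuit recognizes the states and computes this information. Every path has at most $T$ steps. Values are defined by backward induction.

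The following is a standard consequence of [11, 12, 13].

**Lemma 1.** *One can construct a game whose initial value is at most $1/2$ for positive inputs and equals 1 for negative inputs. The horizon is polynomial in the PSPACE case and $2^{\mathrm{poly}}$ in the EXPTIME case.*

*Proof.* It suffices to give a public-coin interactive proof for the complementary language, with perfect completeness and soundness error $1/2$, whose verifier uses polynomial space and the stated time. The states are then the verifier's configurations together with a step counter. Prover bits are max moves and coin tosses are average moves.

Every language in PSPACE has such a proof with a polynomial-time verifier [11]. For EXPTIME we recall the layer-by-layer protocol of [13].

Run a one-tape machine on a sufficiently long cyclic tape of $2^k$ cells for $2^k$ steps, with $k$ polynomial. Assume that it leaves its answer in cell 0. Encode the cell contents, including the control state, in a field $\mathbb F$ of characteristic 2, with blank equal to 0. The update rule is then a polynomial $P$ of constant degree.

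Let $a_t:\mathbb F^k\to\mathbb F$ be the multilinear extension of the tape at time $t$. Then
$$
a_{t+1}(r)=\sum_{i,j,l\in\{0,1\}^k}\mathrm{eq}(r,j)\,\mathrm{succ}(i,j)\,\mathrm{succ}(j,l)\,P(a_t(i),a_t(j),a_t(l)).
$$
Here eq and succ are the multilinear extensions of equality and of the cyclic successor relation. Both can be evaluated in polynomial time.

The sum-check protocol [12] reduces a claimed value of $a_{t+1}$ to three claimed values of $a_t$. The prover then sends the restriction of $a_t$ to a quadratic curve through the three points. The verifier checks the three values and keeps the claim at a random point of the curve.

An honest prover preserves true claims. A false claim becomes a true one without rejection with probability $O(k/|\mathbb F|)$. The verifier starts from the claim that the machine accepts. It finishes by evaluating $a_0$, which is easy because only polynomially many initial cells are nonblank.

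A field of size $2^{O(k)}$ makes the total error at most $1/2$. The verifier stores only the current phase, so it uses polynomial space. □

#### Step 2: inequalities with four terms

A *system* is a set $\mathcal T$, recognized by a circuit, of tuples $(\sigma,c,u_1,\dots,u_4)$ with $\sigma=\pm1$, $c\in\{0,1\}$ and $u_j\in\{\pm1\}^m$. An *$\varepsilon_1$-solution* consists of real functions $A_1,\dots,A_4$ on $\{\pm1\}^m$ such that
$$
\sigma\Big(\sum_{j=1}^4A_j(u_j)-c\Big)\ge-\varepsilon_1\quad\text{on }\mathcal T.
$$

**Lemma 2.** *One can construct a system that has a 0-solution with $|A_j|\le1$ for positive inputs. For negative inputs it has no $\varepsilon_1$-solution, where $\varepsilon_1=1/(30T)$.*

*Proof.* Enlarge $m$ so that some string $o$ is not a state. Consider the following inequalities for a function $p$ with $p(o)=0$:

- $2p(u)\ge2p(u')$ for each successor $u'$ of a max state $u$;
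- $2p(u)\ge p(u')+p(u'')$ for an average state $u$ with successors $u',u''$;
- $p(u)\ge\text{payoff}(u)$ for a terminal state $u$;
- $2p(u)\le1$ for the initial state.

Using $o$ as padding, write each one as $\sigma(p(u_1)+p(u_2)-p(u_3)-p(u_4)-c)\ge0$, and put its tuple in $\mathcal T$. For every string $u$, also include $(u,o,o,u)$, $(u,o,u,o)$ and $(o,u,o,u)$, with $c=0$ and both signs.

For a positive input, let $p$ be the value function, extended by zero. Take $A_1=A_2=p$ and $A_3=A_4=-p$.

Given an $\varepsilon_1$-solution, add constants of sum zero so that $A_1(o)=A_2(o)=A_3(o)=0$. Set $p=A_1$. The added tuples give
$$
|A_4+p|\le\varepsilon_1,\qquad|A_3+p|\le2\varepsilon_1,\qquad|A_2-p|\le2\varepsilon_1 .
$$
So $p$ satisfies the listed inequalities with tolerance $6\varepsilon_1$. By backward induction, $p$ is at least the value minus $6\varepsilon_1+3T\varepsilon_1$. An initial value of 1 would give $1\le(18+6T)\varepsilon_1$, which is false. □

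#### Step 3: chains of Lipschitz maps

Let $Y=\{g\in\mathbb R^4:\sum_jg_j=0\}$ and $Z=\{-1,0,1\}^d$. A *half-space* will mean a set $\{z_a\ge\beta\}$ or $\{z_a\le\beta\}$ in $\mathbb R^d$, with $\beta\in\{-1,0,1\}$.

A *link* is a nonempty list of pairs $(H,g)$, where $H$ is a half-space, $g\in Y$ and $\|g\|\le1$. A *chain* is a sequence of $N$ links.

- A *solution* of a chain consists of maps $G_0,\dots,G_N:\mathbb R^d\to Y$, called layers, with $\operatorname{Lip}G_l\le1$ and $\|G_l\|\le2$. They must satisfy $G_l-G_{l-1}=g$ on $H$ for every pair $(H,g)$ of link $l$.
- An *$\eta$-solution* consists of maps $G_l:Z\to Y$ with $\operatorname{Lip}G_l\le1+\eta$ and $\|G_l-G_{l-1}-g\|\le\eta$ on $H\cap Z$ for every such pair.

**Lemma 3.** *One can construct a chain that has a solution for positive inputs. For negative inputs it has no $\eta$-solution, where $\eta=\varepsilon_1/(240dN)$. All entries of the vectors $g$ are multiples of $1/(60d)$.*

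*Proof.* The first $2+4m$ coordinates of $z$ are $(\sigma,c,u_1,\dots,u_4)$. A *constraint point* is a tuple of $\mathcal T$. The *variable point* of type $j$ and name $u\in\{\pm1\}^m$ has $u$ in block $j$ and zeros elsewhere. Call these sets $\mathcal C$ and $\mathcal V_j$.

Take a circuit that decides membership in $\mathcal C$ and in each $\mathcal C\cup\mathcal V_j$. Its inputs are the truth values of the half-space conditions on these coordinates. Append to every point one coordinate per gate, containing that gate's value in $\{0,1\}$. This defines $d$.

By the usual gate-by-gate encoding, each of the five sets is now defined in $Z$ by polynomially many clauses. Each clause is a union of half-spaces. A constraint point and a variable point of type $j$ are at distance 1 if the name equals $u_j$, and at distance 2 otherwise.

Let $\alpha=1/(20d)$. Let $v_j\in Y$ have entry 1 in position $j$ and $-1/3$ elsewhere. We use three kinds of pieces.

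- Filter$(\mathcal S)$ has one link for each clause defining $\mathcal S$. That link lists $(H,0)$ for the half-spaces $H$ of the clause.
- Test$(j,\beta)$, for $\beta\in\{0,-1\}$, has two links. The first lists $(\{\sigma\ge\beta+1\},v_j)$ and $(\{\sigma\le\beta\},0)$. The second is the same with $-v_j$.
- Shift is one link, listing $(\{c\ge1\},\alpha v_4)$ and $(\{c\le0\},0)$.

Block $j$ is the sequence
$$
\text{Filter}(\mathcal C),\quad\text{Test}(j,0),\quad\text{Filter}(\mathcal C\cup\mathcal V_j),\quad\text{Test}(j,-1).
$$
The chain consists of blocks 1, 2 and 3, then Shift, then block 4.

*Negative inputs.* Suppose there is an $\eta$-solution. Define $\alpha A_j(u)$ as the $j$-th component of the layer just before Test$(j,0)$, at the variable point of type $j$ and name $u$.

Fix $p\in\mathcal C$, and let $q\in\mathcal V_j$ be its neighbor at distance 1. Every link prescribes the increment at $p$ within $\eta$. The same is true at $q$ from Test$(j,0)$ to the end of block $j$.

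Apply the Lipschitz bound to $p$ and $q$ in the middle layer of Test$(j,0)$ if $\sigma=1$, and in that of Test$(j,-1)$ if $\sigma=-1$. The offset $v_j$ uses up the unit distance, leaving
$$
\sigma\big(G_{0,j}(p)+\mathbf 1_{j=4}\,\alpha c-\alpha A_j(u_j)\big)\le(2N+1)\eta\le3N\eta .
$$
Sum over $j$, using $G_0(p)\in Y$ and $12N\eta=\alpha\varepsilon_1$. The $A_j$ then form an $\varepsilon_1$-solution, contrary to Lemma 2.

*Positive inputs.* Let $A_j$ be as in Lemma 2. We first define maps $\xi:Z\to Y$ for all layers except the middle layers of tests.

Start with $\xi=\alpha(A_1,A_2,A_3,-A_1-A_2-A_3)$ on $\mathcal C$, where $A_j$ is evaluated at $u_j$, and with $\xi=0$ elsewhere. Use the same map before and after each test. At Shift, add $\alpha v_4$ where $c=1$.

Through Filter$(\mathcal S)$ we can pass from $\xi$ to any $\xi'$ that agrees with it on $\mathcal S$. After $l$ links, use $\xi$ where the first $l$ clauses hold and $\xi'$ elsewhere. We can therefore arrange the following just before Test$(j,\beta)$:

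- on $\mathcal C$, the map keeps its inherited values;
- on $\mathcal V_j$, it equals $\alpha A_j(u)v_j$;
- elsewhere, it equals $-4\alpha v_j$ if $\sigma>\beta$ and $4\alpha v_j$ if $\sigma\le\beta$.

These maps are bounded by $4\alpha$, and all the lattice maps are bounded by $5\alpha$. The map before the test satisfies
$$
\xi_j(z)\le\xi_j(z')\quad\text{if }\ \sigma(z)=\beta+1,\ \ \sigma(z')=\beta,\ \ \|z-z'\|=1. \tag{4}
$$
This is immediate if either point is outside $\mathcal C\cup\mathcal V_j$. Otherwise the points are a constraint point and its neighbor. In that case (4) is an equality for $j\le3$, and it is the inequality of the system for $j=4$.

Extend each lattice map to $\mathbb R^d$ by $\xi(z)=\mathbb E\,\xi(\lfloor\hat z+\upsilon\rfloor)$. Here $\hat z$ is $z$ clipped to $[-1,1]^d$, and $\upsilon$ is uniform on $[0,1)^d$. This is multilinear interpolation, so $\operatorname{Lip}\xi\le10\alpha d=1/2$.

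Rounding preserves our half-spaces, so the filter and shift equations persist. Rounding two points with the same $\upsilon$ preserves the hypotheses of (4). Hence (4) also holds for real points.

It remains to define the middle layer of each test. Suppose that $\sigma(z)\ge\beta+1$ and $\sigma(z')\le\beta$. Take the points where the segment from $z$ to $z'$ meets the hyperplanes $\sigma=\beta+1$ and $\sigma=\beta$. Move the first within its hyperplane toward the second until their distance is 1. The total displacement from $z$ and $z'$ is $\|z-z'\|-1$. Thus (4) gives
$$
\xi_j(z)-\xi_j(z')\le\tfrac12(\|z-z'\|-1).
$$
The function equal to $1+\xi_j$ on $\{\sigma\ge\beta+1\}$ and to $\xi_j$ on $\{\sigma\le\beta\}$ is therefore 1-Lipschitz. Let $\phi$ be a McShane extension with the same bounds, and take the middle layer to be
$$
G=\xi+(\phi-\xi_j)v_j .
$$
Its $j$-th component is $\phi$. Its other components have Lipschitz constant at most $\frac12+\frac13\cdot\frac32=1$. It is bounded by 2 and satisfies both links of the test. □

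#### Step 4: one function with prescribed stationary points

We use the variables $(t,s,y,\zeta)$, where $\zeta=(z_0,z)\in\mathbb R^{1+d}$. The variable $y$ runs along the chain. The four components of a layer will be the increments around a square in the $(t,s)$-plane.

Let $J$ be eight times the total number of pairs in the chain. Set
$$
R=\frac{60}\eta,\qquad\delta=\frac1{50JR^7},\qquad W=\frac8\delta,\qquad I=2R+\frac5R,\qquad y_l=l\Big(2R+\frac6R\Big).
$$
Note that $R$ is an integer. Let $\bar y_l$ be the midpoint of $[y_{l-1},y_l]$.

Number the corners $(0,0),(W,0),(W,W),(0,W)$ by $j=0,1,2,3$, with indices modulo 4. For $g\in Y$, put $P_j(g)=g_1+\dots+g_j$. Then $P_0=P_4=0$ and $|P_j(g)|\le2\|g\|$.

For $H=\{z_a\ge\beta\}$, let $z_H$ have entry $\beta+R$ in position $a$ and zeros elsewhere. For $H=\{z_a\le\beta\}$, use $\beta-R$. The cube of radius $R$ about $z_H$ lies in $H$ and contains $H\cap Z$.

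For each pair $(H,g)$ of each link $l$, each corner $j$ and each sign $\varsigma=\pm1$, put
$$
\varphi=P_j(g)/I,\qquad D=R+\varsigma\varphi/R .
$$
Let $a_k$ and $b_k$ be the points with $(t,s)$ at corner $j$, with $\zeta=(\varsigma R,z_H)$, and with $y=\bar y_l-\varsigma D$ and $y=\bar y_l+\varsigma D$, respectively. Here $k=1,\dots,J$ enumerates all the choices. Set $S_k=RD^2$ and $S=\sum_kS_k$.

Consider the conditions
$$
\operatorname{Lip}\partial_tf,\ \operatorname{Lip}\partial_sf\le\frac{1+\eta}W,\qquad\operatorname{Lip}\partial_yf\le R+\delta. \tag{5}
$$

**Lemma 4.** *One can compute an integer $\Gamma$, polynomial in $R$, $N$ and $J$, for which the following hold.*

*(a) If the chain has a solution, some $f\in C^1(\mathbb R^{d+4})$ satisfies (5), $|f|\le\Gamma$ and $\operatorname{Lip}\partial_{\zeta_a}f\le\Gamma$ for all $a$. Moreover $\nabla f(a_k)=\nabla f(b_k)=0$ and $f(b_k)-f(a_k)=S_k$ for all $k$.*

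*(b) Let $f$ be $C^1$ and satisfy (5) on a centered cube of radius at least $y_N$ that contains all $a_k,b_k$. Suppose that $|\partial_yf|\le\delta$ at these points and that $\sum_k(f(b_k)-f(a_k))\ge S-\delta$. Then the chain has an $\eta$-solution.*

*Proof of (a).* We construct one function for each corner, smooth these functions, and interpolate between them.

Let $\omega(y)$ equal 1 for $|y|\le R+2/R$, equal 0 for $|y|\ge R+3/R$, and be affine in between. Its integral is $I$. Define
$$
\varphi_j(y,z)=\frac1I\sum_l\omega(y-\bar y_l)P_j(G_l(z)-G_{l-1}(z)).
$$
Then $\operatorname{Lip}\varphi_j\le(8R+4)/I\le R$. For each pair $(H,g)$ of link $l$, the function $\varphi_j$ equals the constant $P_j(g)/I$ on the box
$$
\{(y,z_0,z):\ |y-\bar y_l|\le R+2/R,\ \|z-z_H\|\le R\}.
$$

Prescribe a function $\psi$ to be zero outside the interiors of all these boxes. For each box, also prescribe
$$
\psi(y,\pm R,z_H)=\pm(R-|y-\bar y_l|)\quad\text{for }|y-\bar y_l|\le R+1/R .
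$$
These data are 1-Lipschitz. Each value is bounded in modulus by the distance to the boundary of its box, and boxes of different links are disjoint. Within one link, points with the same $z_0$ carry the same 1-Lipschitz function of $y$. Points with opposite $z_0$ are at least $2R$ apart. Extend $\psi$ by McShane's theorem, with $|\psi|\le R$.

We claim that
$$
\operatorname{Lip}(\varphi_j+R\psi)\le R. \tag{6}
$$
Indeed, every segment splits into finitely many pieces on each of which either $\varphi_j$ is constant or $\psi=0$. Now put
$$
f_j(y,\zeta)=P_j(G_0(z))+\int_0^y(\varphi_j+R\psi)(y',\zeta)\,dy'.
$$
Both $|f_j|$ and $\operatorname{Lip}f_j$ are at most some $M$ polynomial in $R$ and $N$.

The term containing $\psi$ cancels in $f_j-f_{j-1}$. For fixed $y$, this difference is a convex combination of the $j$-th components of two consecutive layers. Hence
$$
|f_j-f_{j-1}|\le2,\qquad|\partial_y(f_j-f_{j-1})|\le2/R,\qquad\operatorname{Lip}(f_j-f_{j-1})\le1+2/R .
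$$
Between $a_k$ and $b_k$ we have $\partial_yf_j=\varsigma R(D-|y-\bar y_l|)$. This derivative vanishes at both ends, and its integral from $a_k$ to $b_k$ is $S_k$.

Next we smooth in $\zeta$. Put $\theta=\delta/(8R)$. Let $\pi:\mathbb R\to\mathbb R$ equal each integer on the $\theta$-neighborhood of that integer, and be affine in between. Then $\operatorname{Lip}\pi\le1+4\theta$. Let $\bar f_j(y,\zeta)$ be the mean of $f_j(y,\pi(\zeta+\upsilon))$ over $\|\upsilon\|\le\theta/2$, with $\pi$ applied to each coordinate.

Near an integer point $\zeta^*$ we have $\bar f_j(y,\zeta)=f_j(y,\zeta^*)$. The first two bounds on the differences persist, and
$$
\operatorname{Lip}\partial_y\bar f_j\le R+\delta/2,\qquad\operatorname{Lip}(\bar f_j-\bar f_{j-1})\le1+\eta/10 .
$$
Each $\partial_{\zeta_a}\bar f_j$ is a difference of two face averages divided by $\theta$. Its Lipschitz constant is therefore at most $4M/\theta$.

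Finally, let $\lambda$ increase from $\lambda(0)=0$ to $\lambda(W)=1$. Take $\lambda'$ to be a trapezoid supported on $[0,W]$, with ramps of length $\eta W/8$. Then $\lambda'\le(1+\eta/4)/W$ and $\operatorname{Lip}\lambda'\le R/W^2$. Set
$$
f=(1-\lambda(s))\big[(1-\lambda(t))\bar f_0+\lambda(t)\bar f_1\big]+\lambda(s)\big[(1-\lambda(t))\bar f_3+\lambda(t)\bar f_2\big].
$$
Adding the Lipschitz constants in $(y,\zeta)$, in $t$ and in $s$ gives
$$
\operatorname{Lip}\partial_tf\le\frac{(1+\eta/4)(1+\eta/10)}W+\frac{2R+16}{W^2}\le\frac{1+\eta}W .
$$
The same bound holds for $\partial_sf$. Similarly, $\operatorname{Lip}\partial_yf\le R+\delta/2+4/W=R+\delta$ and $\operatorname{Lip}\partial_{\zeta_a}f\le4M/\theta+1$. We take $\Gamma=\lceil4M/\theta\rceil+1$.

At $a_k$ and $b_k$, the point $\zeta$ is an integer point and $\lambda'(t)=\lambda'(s)=0$. The whole gradient therefore vanishes there, and the increments are still $S_k$.

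*Proof of (b).* Let $f_j(y,\zeta)$ be the restriction of $f$ to corner $j$. On the segment between $a_k$ and $b_k$, define
$$
E_k(y)=\delta+(R+\delta)(D-|y-\bar y_l|)-\varsigma\,\partial_yf_j(y,\varsigma R,z_H).
$$
By (5) and the endpoint bounds, $E_k$ is nonnegative and $4R$-Lipschitz. The hypothesis on the increments gives
$$
\sum_k\int E_k\le\delta+2JR^2\delta\le\frac3{50R^5}<\frac1{16R^5}.
$$
A value $E_k(\bar y_l)\ge1/(2R^2)$ would alone contribute at least $1/(16R^5)$. Hence, for both signs,
$$
\varsigma\,\partial_yf_j(\bar y_l,\varsigma R,z_H)\ge R^2+\varsigma\varphi-\frac1{2R^2}.
$$

Let $z\in H\cap Z$ and $|y-\bar y_l|\le R$. The point $(y,0,z)$ is at distance $R$ from both points $(\bar y_l,\pm R,z_H)$. Applying (5) to both gives
$$
|\partial_yf_j(y,0,z)-\varphi|\le\frac1{2R^2}+\delta R\le\frac1{R^2}.
$$
The rest of $[y_{l-1},y_l]$ consists of two intervals of length $3/R$. On them the same difference is at most 4. Since $|\varphi|\le1$, integration gives
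$$
|f_j(y_l,0,z)-f_j(y_{l-1},0,z)-P_j(g)|\le\frac{2+24+1}R .
$$

Define $G_{l,j}(z)=(f_j-f_{j-1})(y_l,0,z)$. These maps take values in $Y$ and satisfy the links within $54/R\le\eta$. Each component is an integral of $\pm\partial_tf$ or $\pm\partial_sf$ along an edge of length $W$. By (5), it is $(1+\eta)$-Lipschitz. □

#### Step 5: assembling the samples

We add two variables, $r$ and $w$. They make all sample values zero and turn the sum in Lemma 4 into a single evaluation.

Put $\vartheta=\delta/(32J^2R^2)$ and $r_k=k\vartheta$. Give $t$, $s$ and $y$ the Lipschitz constants in (5). Give each coordinate of $\zeta$ the constant $\Gamma$, and give $r$ the constant $\gamma^r=\lceil8(\Gamma+S)/\vartheta^2\rceil$.

Let $\Theta\ge1$ be an integer bounding the diameter of the set of all $(a_k,r_k)$ and $(b_k,r_k)$. Choose an integer $\Lambda\ge16J^2S\Theta/\delta$ that is divisible by the numerator of $S$ and by the denominators of the constants in (5). Set
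$$
\gamma^w=S/\Lambda^2,\qquad w_k=(2k+1)\Lambda\quad(0\le k<J),\qquad w_J=-\Lambda .
$$
The data are exact, and the $2J$ sample points are
$$
(a_k,r_k,w_{k-1})\quad\text{and}\quad(b_k,r_k,w_k),\qquad k=1,\dots,J .
$$
Take $\rho\ge y_N$ large enough for $X$ to contain them, and let $\gamma^0=2\rho\sum_{i\ge1}\gamma^i$. The bound $\gamma^0$ then follows from the other conditions, because the gradient vanishes at a sample.

The two query points are
$$
x^\circ=(b_J,r_J,\Lambda),\qquad x^*=(b_J,r_J,0).
$$
The nearest sample to $x^*$ is at distance $\Lambda$. Since $w$ is the $n$-th variable, $B^n(x^*)=S/\Lambda$.

*Positive inputs.* Take $f$ from Lemma 4(a), and let $F=f+\chi(r)+q(w)$. Prescribe
$$
q(w_k)=-(S_1+\dots+S_k),\qquad\chi(r_k)=-f(a_k)-q(w_{k-1}).
$$
Between neighboring nodes, let $q'$ and $\chi'$ be symmetric tents vanishing at the nodes. Beyond the extreme nodes, let them be zero.

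The nodes of $q$ are $2\Lambda$ apart, and its values differ by at most $S$. So $\operatorname{Lip}q'\le\gamma^w$, and in the same way $\operatorname{Lip}\chi'\le\gamma^r$. Both $F$ and $\nabla F$ vanish at all samples, so $F$ is feasible. Also $F(x^\circ)=S$ and $q'(0)=S/\Lambda$. Thus
$$
U^0(x^\circ)\ge S,\qquad U^n(x^*)=B^n(x^*). \tag{7}
$$

*Negative inputs.* Let $F$ be any feasible function. Put $q(w)=F(b_J,r_J,w)$ and $\nu=2JS/\Lambda$. Integrating $\partial_wF$ shows that
$$
\operatorname{Lip}\big(F(\cdot,w_k)-F(\cdot,0)\big)\le\gamma^w|w_k|\le\nu, \tag{8}
$$
where the dot stands for all variables other than $w$.

Since $F$ vanishes at the samples, (8) shows that $F(b_k,r_k,0)-F(a_k,r_k,0)$ is within $2\nu\Theta$ of $q(w_{k-1})-q(w_k)$. The latter differences sum to $q(\Lambda)$, because $q(-\Lambda)=0$. Also by (8), $|\partial_yF|\le\nu$ at $(a_k,r_k,0)$ and $(b_k,r_k,0)$.

Let $f$ be the restriction of $F$ to $r=w=0$. Replacing $r_k$ by 0 changes $\partial_yF$ by at most $2RJ\vartheta$. The points $a_k$ and $b_k$ differ only in $y$, by at most $4R$. Hence $|\partial_yf|\le\nu+2RJ\vartheta\le\delta$ at these points, and
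$$
\sum_k(f(b_k)-f(a_k))\ge q(\Lambda)-2J\nu\Theta-8J^2R^2\vartheta\ge q(\Lambda)-\delta/2 .
$$
Lemmas 3 and 4(b) now force $q(\Lambda)<S-\delta/2$.

Integrating $q'(w)\ge q'(0)-\gamma^w|w|$ over $[-\Lambda,\Lambda]$ gives $q(\Lambda)\ge2\Lambda q'(0)-S$. Therefore
$$
U^0(x^\circ)\le S-\frac\delta2,\qquad U^n(x^*)\le B^n(x^*)-\frac\delta{4\Lambda}. \tag{9}
$$

*Size of the instance.* The dimension and the number of samples are polynomial in the input length. Choose $\Theta$, $\Lambda$ and an integer $\rho$ as small as permitted. All the numbers $D$ are multiples of $1/(60d(2R^2+5))$, so the $S_k$ have a common denominator polynomial in $d$ and $R$.

Every numerator and denominator in the instance is therefore polynomial in the input length and in $T$. By Lemma 1, (7) and (9) prove statement (i). They also prove PSPACE-hardness with unary encoding.

*Equal constants.* In the unary case, the choice of $\Lambda$ makes each $n_i=\gamma^i/\gamma^w$, $i\ge1$, a polynomially bounded positive integer. Replace the $i$-th variable by $n_i$ copies, each with constant $\gamma^w$. Repeat the coordinates of the sample and query points accordingly, and keep $\rho$ and $\gamma^0$.

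An old feasible function gives a new one by evaluation at the means of the copies, which divides the $i$-th derivative by $n_i$. A new feasible function gives an old one by restriction to the diagonal, which adds $n_i$ derivatives.

The variable $w$ has one copy, so both quantities in (7) and (9) are unchanged, and so is $B^n(x^*)$. Dividing all Lipschitz constants, thresholds and accuracies by $\gamma^w$ proves (ii). □

### Proof of Corollary 1

By the time hierarchy theorem [18], some language in EXPTIME cannot be decided in time $2^{O(k)}$ on inputs of length $k$. Theorem 3 maps its long inputs to instances of length at most $k^C$, for some constant $C$. An algorithm taking fewer than $2^{\ell^{1/C}}$ steps on all but finitely many instances would decide the language in time $2^{O(k)}$, a contradiction.

By (7) and (9), the same argument applies to deciding whether $U^n(x)=B^n(x)$. The unary statement follows from Theorems 2 and 3. □
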